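# The price of bias reduction for extreme Box-Cox conditional tail expectations and quantiles without regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias corrections for extreme risk measures usually rest on second-order regular variation. We determine how much bias can be removed when the local tail index is only known to lie, beyond a fixed quantile, between two given constants $0\le\gamma_1<\gamma_2$. The targets are the Box-Cox transformed quantile and conditional tail expectation (CTE), with power $0<a<1/\gamma_2$, at a level $p\le 1/n$, where $n$ is the number of i.i.d. nonnegative observations. Fix $1<s<1/(a\gamma_2)$ and consider estimators whose relative $L^s$ norm is at most $e^L$. When $k=\min(n,L)$ is large, the smallest worst-case relative bias has exact order $\min\{1,k^{-2}(k/(np))^{1-\gamma_1/\gamma_2}\}$ for the CTE, and the square root of this for the quantile. With $k=\min(n,\log m)$, the same expressions are the minimax relative errors for the total risk of $m$ independently sampled losses with unrelated distributions, none of which dominates the total. This total can therefore be estimated with uniform consistency if and only if $np\,\min(n,\log m)^{(\gamma_2+\gamma_1)/(\gamma_2-\gamma_1)}\to\infty$. Such levels can lie far beyond the range of the individual samples, although no extreme-value index need exist.

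**Keywords:** Conditional tail expectation, Extreme quantiles, Bias reduction, Minimax rates, Polynomial approximation.

**MSC classification codes:** 62G32, 62C20, 41A10.

## 1 Introduction

Let $X$ be a nonnegative loss with survival function $\bar F$. Its Value-at-Risk at level $p$ is the quantile $q(p)=\inf\{y:\bar F(y)\le p\}$. Averaging $q$ over $(0,p)$ gives the expected shortfall, which equals the conditional tail expectation (CTE) for continuous distributions. Since this average is infinite for very heavy tails, Allouche, El Methni and Girard [1] proposed the Box-Cox transformed CTE. For $a>0$, we write it as

$$\mathcal M_a(p)=\frac1p\int_0^pK_a(q(v))\,dv,\qquad K_a(x)=\frac{x^a-1}{a}.$$

When $p\le 1/n$, at most one observation out of $n$ is expected above $q(p)$. The estimators of [1] extrapolate from the largest observations in the manner of Weissman [18]. Their bias is corrected, as in [5], by estimating the second-order parameters of the tail, and the correction leaves the asymptotic variance unchanged. This requires the tail to approach a Pareto tail at a power rate $t^\rho$. When the approach is slow ($\rho\ge-1/4$), nearly all the CTE estimators in the simulations of [1] break down.

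This leads to three questions. How much bias can be removed if the tail need not approach a Pareto tail at all? What is the cost in variance? Is that cost ever worth paying?

We answer them, up to constant factors, for tails whose local index stays in a known interval $[\gamma_1,\gamma_2]$ beyond a fixed quantile, with $a>0$, $a\gamma_2<1$ and $p\le1/n$. Put

$$\nu=1-\frac{\gamma_1}{\gamma_2},\qquad \kappa=\frac2\nu-1=\frac{\gamma_2+\gamma_1}{\gamma_2-\gamma_1}.$$

First, the relative bias can vanish uniformly if and only if $p\gg n^{-2/\nu}$. Second, the logarithm of the worst-case relative $L^s$ norm must then grow faster than $(np)^{-1/\kappa}$, and any such growth suffices. Third, the cost is worth paying when one estimates a sum of $m$ stand-alone capital requirements from independent samples, with no dominant term. Random errors then average out while biases do not. Adding up our estimators is minimax rate-optimal, and the total is consistently estimable exactly when $np\,\min(n,\log m)^\kappa\to\infty$.

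Lower bounds in extreme-value statistics go back to Hall and Welsh [12] and Drees [10]. Zhou [19] recently quantified the cost of allowing several power bias terms in inference on the tail index. These works concern tails that approach a Pareto tail at a prescribed rate. Pooling methods such as [7] exploit a common tail index, whereas our $m$ distributions share no parameter. Doss and Sethuraman [9] showed that, when no unbiased estimator exists, vanishing bias can force the variance to diverge. Theorem 2 gives the exact order of this effect in our setting.

The closest methods come from outside extreme-value theory. We use unbiased estimation of approximating polynomials and priors with matching moments, as in [13, 6]. Logarithmic gains in extrapolation are known for the unseen species problem [11, 14], and complex analysis is applied to such problems in [15]. Closest to our many-sample model, [16, 17] estimate the distribution of the parameters of $m$ binomial variables and find a transition at $n\approx\log m$. Our case $\gamma_1=0$, where $\kappa=1$, is the counterpart of these logarithmic gains. When $\gamma_1>0$, exceedance probabilities at different heights constrain each other, which raises the exponent. To our knowledge, the resulting rates and the construction that attains them (Lemma 3) are new.

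Section 2 describes the model and the estimator. The results are stated in Section 3 and illustrated in Section 4. All proofs are in Appendix A.

## 2 Statistical framework

Write $U(t)=q(1/t)$, and fix $0\le\gamma_1<\gamma_2$ and $t_0>1$. Let $\mathcal H$ be the class of distributions $F$ on $[0,\infty)$ such that $U(t_0)>0$ and

$$x^{\gamma_1}\le \frac{U(tx)}{U(t)}\le x^{\gamma_2}\qquad\text{for all } t\ge t_0,\ x\ge1. \tag{1}$$

Thus the local index $tU'(t)/U(t)$ lies in $[\gamma_1,\gamma_2]$, but it need not converge. The scale and the body of $F$ are unrestricted.

Fix $a>0$ and $s>1$ with $sa\gamma_2<1$. We consider

$$R_1(F)=q(p)^a=1+aK_a(q(p)),\qquad R_2(F)=\frac1p\int_0^pq(v)^a\,dv=1+a\mathcal M_a(p).$$

Up to the factor $a$, relative error on $R_2$ is the normalized error used in [1]. The law of $X^a$ satisfies (1) with $(a\gamma_1,a\gamma_2)$, which leaves $\nu$ and $\kappa$ unchanged. It therefore suffices to construct the estimator for $a=1$, and to apply it to the transformed data in general.

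The starting point is the identity

$$R_r(F)=\int_0^\infty h_r\big(\bar F(y)/p\big)\,dy,\qquad h_1(z)=\mathbf 1\{z>1\},\quad h_2(z)=\min(z,1). \tag{2}$$

Let $X_1,\dots,X_n$ be i.i.d. from $F$, let $p\le1/n$, and let $k$ be an integer with $1\le k\le n/(8t_0)$. Form two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, and set

$$d=\frac{k}{2n'p},\qquad T=d^{\gamma_1},\qquad D=d^{\nu/2},\qquad J=\lfloor c_0k/D\rfloor,\qquad N=2J+4.$$

Here $d\ge k$ is an extrapolation factor, and $c_0>0$ is a small constant fixed in the proof of Theorem 1. The estimator has two components.

*A polynomial part.* Lemma 4 provides a polynomial $Q(z)=\sum_{j=0}^JQ_jz^j$ such that $P(z)=zQ(z)$ approximates $h_r$ on a fixed bounded interval. Let $M(y)$ count the observations above $y$ in the second subsample. Then

$$\widehat P(y)=\sum_{j=0}^J\frac{Q_j}{p^{j+1}}\binom{M(y)}{j+1}\Big/\binom{n'}{j+1}$$

is unbiased for $P(\bar F(y)/p)$.

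*A cut-off.* The polynomial must be switched off at heights where $\bar F(y)/p$ is large. Let $u$ be the $(k+1)$th largest value of the first subsample. Divide the $k$ largest values by $u$ to obtain the relative excesses. For $y\ge uT$, evaluate the function $\psi_{y/u}$ of Lemma 3 on $2N-1$ disjoint blocks of these excesses, and insert the results in

$$\operatorname{Maj}(x_1,\dots,x_{2N-1})=\sum_{I\subset\{1,\dots,2N-1\},\ |I|\ge N}\ \prod_{i\in I}x_i\prod_{i\notin I}(1-x_i).$$

This is the usual majority amplification of an approximating polynomial, see for instance [4]. Let $\widehat A(y)$ be the average of the outcome over all orderings of the $k$ excesses.

The estimator is

$$\widehat R_r(k)=uT+\int_{uT}^\infty\big\{1-\widehat A(y)+\widehat A(y)\widehat P(y)\big\}\,dy, \tag{3}$$

with $\widehat R_r(k)=0$ if $J=0$ or $u=0$. The first term is a Weissman extrapolation with the smallest admissible index, and the integral estimates what it misses.

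## 3 Main results

Throughout, $r\in\{1,2\}$ and $0<p\le1/n$. The positive constants $c,C,k_0$ depend only on $(\gamma_1,\gamma_2,t_0,a,s)$, and $\|\cdot\|_s$ is the $L^s$ norm under $F$. All rates are expressed through

$$\delta(k)=\min\Big\{1,\ \frac1k\Big(\frac{k}{np}\Big)^{\nu/2}\Big\}=\min\big\{1,\ (np\,k^\kappa)^{-\nu/2}\big\}.$$

### 3.1 Bias reduction from one sample

We begin with the properties of (3).

**Theorem 1 (Reduced-bias estimator, extreme level)** *For every integer $1\le k\le n/(8t_0)$ and every $F\in\mathcal H$,*

$$\left|\frac{\mathbb E\widehat R_r(k)}{R_r(F)}-1\right|\le C\,\delta(k)^r\qquad\text{and}\qquad\left\|\frac{\widehat R_r(k)}{R_r(F)}\right\|_s\le e^k.$$

The role of $k$ is the reverse of the usual one: increasing it lowers the bias bound and raises the moment bound. To compare with arbitrary estimators $\widetilde R$, define

$$\mathcal B_r(n,p,L)=\inf\Big\{\sup_{F\in\mathcal H}\big|\mathbb E\widetilde R/R_r(F)-1\big|\ :\ \sup_{F\in\mathcal H}\big\|\widetilde R/R_r(F)\big\|_s\le e^L\Big\}.$$

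For $L=\infty$, we only require $\widetilde R$ to be integrable under each $F\in\mathcal H$.

**Theorem 2 (Optimal bias, extreme level)** *If $L\in(0,\infty]$ and $k=\min(n,L)\ge k_0$, then*

$$c\,\delta(k)^r\le\mathcal B_r(n,p,L)\le C\,\delta(k)^r.$$

The optimal bias for the CTE is thus of the order of the square of that for the quantile. The Box-Cox power determines which $s$ are admissible, but it does not affect the rate. When $2a\gamma_2<1$, the choice $s=2$ gives the bias-variance trade-off.

**Corollary 1 (Range and cost of bias removal)** *Let $n\to\infty$ and $p=p_n\le1/n$.*

*(i) Estimators whose relative bias tends to zero uniformly on $\mathcal H$ exist if and only if $p_n\,n^{2\gamma_2/(\gamma_2-\gamma_1)}\to\infty$.*

*(ii) In that case, they can be chosen with relative $L^s$ norm at most $e^{L_n}$ on $\mathcal H$ if and only if $L_n(np_n)^{1/\kappa}\to\infty$.*

### 3.2 Estimation of a total risk

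We now observe $m$ independent samples of size $n$ from $F_1,\dots,F_m\in\mathcal H$, and estimate $\Theta_r=\sum_{i=1}^mR_r(F_i)$. Let $\mathcal P_m$ be the set of such $m$-tuples for which no term dominates the total, in the sense that

$$\max_iR_r(F_i)\le m^{-1/2}\,\Theta_r .$$

**Theorem 3 (Minimax rate, total risk)** *If $k=\min(n,\log m)\ge k_0$, then*

$$c\,\delta(k)^r\le\inf_{\widetilde\Theta}\sup_{\mathcal P_m}\mathbb E\left|\frac{\widetilde\Theta}{\Theta_r}-1\right|\le C\,\delta(k)^r,$$

*where the infimum is over all estimators based on the $mn$ observations. The upper bound is attained by a sum of estimators (3). Moreover, every estimator has relative error at least $c\,\delta(k)^r$ with probability at least $1/4$ under some element of $\mathcal P_m$.*

**Corollary 2 (Range of consistent extrapolation)** *Let $n,m\to\infty$ with $p\le1/n$. There is an estimator such that $\widetilde\Theta/\Theta_r\to1$ in probability, uniformly on $\mathcal P_m$, if and only if*

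$$np\,\min(n,\log m)^{(\gamma_2+\gamma_1)/(\gamma_2-\gamma_1)}\to\infty.$$

The lower bounds use only distributions that are exactly Pareto with index $\gamma_2$ beyond some point. Theorems 2 and 3 therefore remain true on that subclass, where the extreme-value index exists and is known. This does not conflict with [1], whose limit theorems hold for a fixed distribution.

## 4 Illustration

Take $a=1$, $\gamma_1=0.3$, $\gamma_2=0.6$ and $t_0=81$. A Burr distribution has local index $\gamma/(1-t^\rho)$. Hence $\mathcal H$ contains all Burr distributions with $\gamma\in[0.3,0.4]$ and $\rho\le-1/4$, at any scale. It also contains the distribution with $\log U(t)=0.45\log t+0.15\sin(\log t)$, which is not regularly varying. Table 1 shows what is gained by knowing the lower bound $\gamma_1$.

| | $\gamma_1=0$ | $\gamma_1=0.3$ |
|---|---|---|
| Bias can vanish | $p\gg n^{-2}$ | $p\gg n^{-4}$ |
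| Total is consistently estimable | $np\gg(\log m)^{-1}$ | $np\gg(\log m)^{-3}$ |
| Minimax error, total quantile, $p=1/(2n)$ | $(\log m)^{-1/2}$ | $(\log m)^{-3/4}$ |
| Minimax error, total CTE, $p=1/(2n)$ | $(\log m)^{-1}$ | $(\log m)^{-3/2}$ |

Table 1: Consequences of Section 3 for $\gamma_2=0.6$. The last three rows assume $\log m\le n$.

## 5 Conclusion

Known bounds on the local tail index suffice to remove the extrapolation bias over an explicit range of levels. We have found the exact order of the remaining bias for each moment budget, and the minimax rate for totals of unrelated risks. The constants in our construction are very large, and we make no claim about its numerical performance. Practical versions, adaptation to unknown $(\gamma_1,\gamma_2)$ and powers $a\le0$ are left open.

## References

[1] Allouche, M., El Methni, J., and Girard, S. (2023). Reduced-bias estimation of the extreme conditional tail expectation for Box-Cox transforms of heavy-tailed distributions. Preprint hal-04243953v1.

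[2] Babenko, K. I. (1958). Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22, 631–640.

[3] von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.

[4] Buhrman, H., Newman, I., Röhrig, H., and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 40, 379–395.

[5] Caeiro, F., Gomes, M. I., and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *Revstat*, 3, 113–136.

[6] Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

[7] Daouia, A., Padoan, S. A., and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

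[8] DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[9] Doss, H., and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17, 440–442.

[10] Drees, H. (2001). Minimax risk bounds in extreme value theory. *Annals of Statistics*, 29, 266–294.

[11] Good, I. J., and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 45–63.

[12] Hall, P., and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, 12, 1079–1084.

[13] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

[14] Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

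[15] Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[16] Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

[17] Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

[18] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73, 812–815.

[19] Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

## A Appendix: Proofs

As explained in Section 2, we may take $a=1$, so that $s\gamma_2<1$. Put $\alpha=1/\gamma_2$. The constants $c,C$ may change from line to line. Lemmas 1–4 serve the upper bounds, and Lemmas 5–6 the lower bounds.

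### A.1 Preliminary results

Let $\mathcal S$ be the set of laws on $[1,\infty)$ whose tail quantile function, extended by $U(1)=1$, satisfies (1) for all $t\ge1$. The first lemma describes this set through survival functions.

**Lemma 1** *A law on $[1,\infty)$ with survival function $S$ belongs to $\mathcal S$ if and only if*

- *$S(vx)\le x^{-\alpha}S(v)$ for all $v,x\ge1$, and*
- *when $\gamma_1>0$, also $S(1)=1$ and $S(vx)\ge x^{-1/\gamma_1}S(v)$ for all $v,x\ge1$.*

*In particular, $\mathcal S$ is closed under mixtures.*

**Proof.** For $t,v\ge1$, we have $U(t)\le v$ if and only if $S(v)\le1/t$. The upper bound in (1) says that $U(t)\le v$ implies $U(tx^\alpha)\le vx$, and is therefore equivalent to the first condition. If $\gamma_1>0$, either set of conditions makes $U$ and $1/S$ mutually inverse bijections of $[1,\infty)$, and the lower bounds are equivalent too. ∎

The second lemma is a quantitative form of analytic continuation, using multipliers that go back to Babenko [2]. Let $\mathbb H=\{\operatorname{Re}z>0\}$. For $z_0>0$, let $\mathcal C(z_0)$ be the circle $\{|z-z_0|=|z+z_0|/2\}$, on which $\operatorname{Re}z\ge z_0/3$ and $|z|\le3z_0$.

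**Lemma 2** *Let $z_0,z_1>0$, $\varrho=\max(z_0/z_1,z_1/z_0)$ and $0<\varepsilon\le1/2$. There is a complex measure $\lambda$ on $\mathcal C(z_0)$, with total mass $1$ and total variation $\|\lambda\|\le\varepsilon^{-3\varrho}$, such that*

$$\Big|f(z_1)-\int f\,d\lambda\Big|\le\varepsilon H(z_1)$$

*whenever $f$ is holomorphic on $\mathbb H$, $H$ is harmonic on $\mathbb H$, and either $|f|\le H$ on $\mathbb H$ or $|1-f|\le H$ on $\mathbb H$.*

**Proof.** Map $\mathbb H$ onto the unit disc by $\xi=(z-z_0)/(z+z_0)$. The image $\xi_1$ of $z_1$ is real, and $|\xi_1|\le e^{-1/\varrho}$. Take $I=\lceil\varrho\log(2/\varepsilon)\rceil$, so that $|\xi_1|^I\le\varepsilon/2$. For $f=\sum f_j\xi^j$, put

$$\mathcal Lf=\frac1{1-\xi_1^{2I}}\sum_{j<I}(\xi_1^j-\xi_1^{2I-j})f_j.$$

The multipliers have modulus at most $1$, and $\mathcal L1=1$. Cauchy's formula on $|\xi|=1/2$ represents $\mathcal L$ by a measure of mass $1$ and variation at most $2^I\le\varepsilon^{-3\varrho}$.

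Since $\mathcal L1=1$, it suffices to treat the case $|f|\le H$. By dilation, we may assume that $f$ and $H$ extend beyond the closed disc. If $\mathcal K$ is the Poisson kernel at $\xi_1$, normalized to have integral $1$, then

$$f(\xi_1)-(1-\xi_1^{2I})\mathcal Lf=\sum_{j\ge0} f_j\xi_1^{I+|j-I|}=\xi_1^I\int_{-\pi}^{\pi} f(e^{it})e^{-iIt}\mathcal K(t)\,dt.$$

The right-hand side has modulus at most $|\xi_1|^IH(\xi_1)$. Consequently,

$$|f(\xi_1)-\mathcal Lf|\le\frac{|\xi_1|^I+\xi_1^{2I}}{1-\xi_1^{2I}}H(\xi_1)\le\varepsilon H(\xi_1).\qquad∎$$

The next lemma is the key step. From only $O(d^{\nu/2})$ observations, it builds a statistic whose expectation tells whether an exceedance probability is small or large compared with $1/d$.

**Lemma 3** *Let $d\ge1$, $T=d^{\gamma_1}$ and $D=d^{\nu/2}$. There are an integer $b\le CD$ and real functions $\psi_y(x_1,\dots,x_b)$, $y\ge T$, jointly measurable in all arguments, with the following properties.*

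*(i) $|\psi_y|\le e^{CD}$, and $\psi_y=1$ when $\max_i x_i\le y/T$.*

*(ii) For i.i.d. arguments with survival function $S$ in $\mathcal S$, the quantities $\Psi=\mathbb E\psi_y$ and $\zeta=d\,S(y)$ satisfy*

$$-1/5\le\Psi\le6/5,\qquad|1-\Psi|\le\zeta^{1/2}/10,\qquad|\Psi|\le50\,\zeta^{-1/2}.$$

**Proof.** We embed a quantity comparable to $\zeta$ in an analytic family of linear functionals of $S$. Part of this family has bounded unbiased estimators, and Lemma 2 carries them to the point of interest.

*Step 1: the family.* Set $\Delta=1/\gamma_1-\alpha$ if $\gamma_1>0$. If $\gamma_1=0$, then $T=1$ and we set $\Delta=1$. Let $G(v)=v^\alpha S(vy/T)$ for $1\le v\le T$. By Lemma 1, $G$ is nonincreasing and

$$G(T)=\zeta/D^2,\qquad G(v)\le\zeta v^{-\Delta},\qquad G(1)\le\min(1,\zeta). \tag{4}$$

If $\zeta=0$, then $S(y/T)=0$ and (ii) follows from (i). We therefore assume $\zeta>0$ in the estimates below.

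Let $\Gamma$ be the positive measure on $(1,\infty]$ defined by $\Gamma((v,\infty])=G(v\wedge T)$ for $v\ge 1$. It is carried by $(1,T]\cup\{\infty\}$ and has mass $G(T)$ at infinity. With $\eta=10^{-3}$, define

$$\sigma(v)=\frac1{z+v^{-\theta}/z},\qquad\sigma(\infty)=\frac1z,\qquad V(z,\theta)=\eta D\int\sigma\,d\Gamma.$$

Two facts will be used.

(a) For real $\theta>0$, the function $V$ is holomorphic in $z\in\mathbb H$ and has positive real part.

(b) For $\operatorname{Re}z\ge2$ and $\theta\in\mathbb H$, we have $\operatorname{Re}(1/\sigma)\ge3/2$. Hence $V$ is holomorphic in $\theta$, $\operatorname{Re}V>0$ and $|V|\le D\min(1,\zeta)$.

Let $V_*=V(1/D,\Delta/2)$. The atom at infinity contributes $\eta\zeta$ to $V_*$. On $(1,T]$ we have $0<\sigma(v)\le v^{\Delta/2}/D$, and (4) gives

$$\int_{(1,T]}v^{\Delta/2}\,d\Gamma\le G(1)+\frac\Delta2\int_1^Tv^{\Delta/2-1}G(v)\,dv\le2\zeta.$$

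Therefore

$$\eta\zeta\le V_*\le3\eta\zeta. \tag{5}$$

*Step 2: bounded estimators.* For $z\in\mathcal C(6)$ and $\theta\in\mathcal C(6\alpha)$, Fubini's theorem gives $V(z,\theta)=\eta D\,\mathbb Eg_{z,\theta}(X)$, where $X$ has survival function $S$ and

$$g_{z,\theta}(x)=\sigma(1)\mathbf 1\{x>y/T\}+\int_1^\infty\sigma'(v)(v\wedge T)^\alpha\,\mathbf 1\{x>(v\wedge T)y/T\}\,dv.$$

Here $|\sigma'(v)|=|\theta v^{-\theta-1}\sigma(v)^2/z|\le18\alpha v^{-2\alpha-1}$. Thus $|g_{z,\theta}|\le19$, and $g_{z,\theta}(x)=0$ for $x\le y/T$.

*Step 3: continuation.* Let $\varphi(V)=(1-e^{-V})/V=\int_0^1e^{-tV}dt$. On $\mathbb H$, we have $|\varphi(V)|\le\min(1,2/|V|)$ and $|1-\varphi(V)|\le\min(2,|V|/2)$. It follows that

$$|\varphi(V)|\le\sqrt2\,|V|^{-1/2}\le2\operatorname{Re}V^{-1/2},\qquad|1-\varphi(V)|\le|V|^{1/2}\le2\operatorname{Re}V^{1/2}. \tag{6}$$

Apply Lemma 2 with $(z_0,z_1,\varepsilon)=(6,1/D,\eta)$. It gives a measure $\lambda$ with $\|\lambda\|\le\eta^{-18D}$ and, by (a) and (6),

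$$\Big|\varphi(V_*)-\int\varphi(V(z,\Delta/2))\,\lambda(dz)\Big|\le2\eta\min(V_*^{1/2},V_*^{-1/2}). \tag{7}$$

Apply it again with $(z_0,z_1,\varepsilon)=(6\alpha,\Delta/2,\eta^{18D+1}/(2Dd))$ to obtain $\lambda'$. Since $d=D^{2/\nu}$, we have $\|\lambda'\|\le e^{CD}$. By (b), the constant $D\min(1,\zeta)$ majorizes $|1-\varphi(V(z,\cdot))|$ on $\mathbb H$ for each $z\in\mathcal C(6)$. Replacing the integral in (7) by $\iint\varphi(V)\,d\lambda\,d\lambda'$ therefore changes it by at most $\eta\min(1,\zeta)/(2d)$.

Finally, truncate $\varphi(V)=\sum_{j\ge0}(-V)^j/(j+1)!$ after the term $j=b$. By (b), this changes the double integral by at most $\|\lambda\|\|\lambda'\|2^{-b}e^{2D}\min(1,\zeta)$. We choose $b\le CD$ so that this too is at most $\eta\min(1,\zeta)/(2d)$. None of $\lambda,\lambda',b$ depends on $S$ or $y$.

*Step 4: conclusion.* Define

$$\psi_y=\operatorname{Re}\iint\sum_{j=0}^b\frac{(-\eta D)^j}{(j+1)!}\prod_{i=1}^jg_{z,\theta}(x_i)\ \lambda(dz)\,\lambda'(d\theta).$$

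Property (i) follows from Step 2, since both measures have mass $1$ and variation at most $e^{CD}$. As $d\ge\max(1,\zeta)$, Step 3 yields

$$|\Psi-\varphi(V_*)|\le2\eta\min(V_*^{1/2},V_*^{-1/2})+\eta\min(\zeta^{1/2},\zeta^{-1/2}).$$

Combining this with $0\le\varphi(V_*)\le1$, (5) and (6) gives $\Psi\in[-0.003,1.003]$, $|1-\Psi|\le0.06\,\zeta^{1/2}$ and $|\Psi|\le45\,\zeta^{-1/2}$. ∎

We now construct the polynomial part. Put $\Lambda=4\cdot10^6$.

**Lemma 4** *For each $J\ge1$, there is a polynomial $Q(z)=\sum_{j=0}^JQ_jz^j$ such that $\sum_j|Q_j|\le4^J$, $|Q(z)|\le(4z/\Lambda)^J$ for $z\ge\Lambda$, and*

$$\int_0^\Lambda|Q(z)-h_r(z)/z|\,z^{-\gamma_2}\,dz\le CJ^{-r}.$$

**Proof.** Let $g(t)$ be the value of $h_r(z)/z$ at $z=\Lambda\sin^2(t/2)$, extended by continuity at $z=0$. This function is even, $2\pi$-periodic and takes values in $[0,1]$. It is piecewise smooth, with break points only where $z=1$, and it is continuous if $r=2$. Let $t_1\in(0,\pi)$ be the break point. For $t\in[0,\pi]$ and $|w|\le\pi$,

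$$|g(t+w)+g(t-w)-2g(t)|\le Cw^2+C|w|^{r-1}\mathbf 1\{|w|\ge|t-t_1|\}.$$

Convolve $g$ with the Jackson kernel [8, Chapter 7]. This is an even nonnegative trigonometric polynomial of degree at most $J$, with integral $1$, bounded by $CJ(1+J|w|)^{-4}$ on $[-\pi,\pi]$. The convolution is a polynomial $Q(z)$ of degree at most $J$. Since $|z-1|\le\Lambda|t-t_1|$, it satisfies on $[0,\Lambda]$

$$0\le Q\le1,\qquad|Q(z)-h_r(z)/z|\le CJ^{-2}+CJ^{1-r}(1+J|z-1|)^{-2}.$$

The integral bound follows because $\gamma_2<1$. The bound for $z\ge\Lambda$ is Chebyshev's growth inequality. The unit disc lies inside the Bernstein ellipse of parameter $2$ around $[0,\Lambda]$, so $|Q|\le2^J$ there. Cauchy's inequalities give $\sum_j|Q_j|\le(J+1)2^J\le4^J$. ∎

For the lower bounds, let $f_1(x)=x^{\gamma_1}$ for $0<x\le1$ and $f_1(x)=x^{\gamma_2}$ for $x\ge1$. Put

$$f_2(x)=\int_0^1f_1(x/v)\,dv=x\int_x^\infty f_1(w)w^{-2}\,dw.$$

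Then $f_2$ is continuously differentiable, and $f_2''(x)=-f_1'(x)/x$ for $x\ne1$. In both cases, $f_r$ is $C^{r-1}$ and smooth up to $1$ from each side, and $f_r^{(r)}$ jumps at $1$ by $\pm(\gamma_2-\gamma_1)$. Also, $1/2\le f_r(x)\le Cx$ for $x\ge1/2$.

**Lemma 5** *Let $1<k\le n$ be real, $\ell=k/n$ and $d=k/(np)$. There are distributions $F_x\in\mathcal H$, $x\in[1/2,d^\nu/2]$, and a number $\tau>0$ such that $R_r(F_x)=\tau f_r(x)$. The measure $F_x$ is affine in $x$ and gives mass $\ell$ to $[\ell^{-\gamma_2},\infty)$. Its restriction to the complement of this set does not depend on $x$.*

**Proof.** Consider the two laws in $\mathcal S$ with tail quantile functions

$$U_0(t)=(2d)^{\gamma_1}f_1\Big(\frac t{2d}\Big),\qquad U_1(t)=\begin{cases}t^{\gamma_2},&1\le t\le d^{1-\nu},\\ U_0(d^\nu t),&t\ge d^{1-\nu}.\end{cases}$$

Their survival functions satisfy $S_1=d^\nu S_0$ on $[d^{\gamma_1},\infty)$, and both exceed $1/d$ below $d^{\gamma_1}$. Mix them with weight $(2x-1)/(d^\nu-1)$ on $S_1$. By Lemma 1, the mixture lies in $\mathcal S$. Its survival function is $2xS_0$ on $[d^{\gamma_1},\infty)$, so its tail quantile function satisfies $U^x(t)=U_0(2xt)$ for $t\ge d$.

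Let $F_x$ have tail quantile function $t^{\gamma_2}$ for $t\le1/\ell$ and $\ell^{-\gamma_2}U^x(\ell t)$ for $t\ge1/\ell$. It belongs to $\mathcal H$ and has the stated structure. For $0<v\le1$, its quantile at level $pv$ is $\tau f_1(x/v)$, with $\tau=\ell^{-\gamma_2}(2d)^{\gamma_1}$. This gives both formulas for $R_r(F_x)$. ∎

The last lemma turns the singularity of $f_r$ into a pair of priors.

**Lemma 6** *Fix $c_1\ge1$ and let $K=\lceil c_1k\rceil$. For $k\ge k_0$, there are probability measures $\pi_\pm$ on $[1/2,d^\nu/2]$ with the same moments up to order $K$, such that $f_r\le CK^2$ on their supports and*

$$\int f_r^2\,d\pi_\pm\le C,\qquad\Big|\int f_r\,d(\pi_+-\pi_-)\Big|\ge c\,\delta(k)^r.$$

*Here the constants may also depend on $c_1$.*

**Proof.** For a large constant $\Omega_0\ge1$, put $D_1=\min(d^{\nu/2},K/\Omega_0)$ and $\Omega=2K/D_1\ge\Omega_0$. Since $d\ge k$, we have $D_1\ge2$ when $k_0$ is large. The function

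$$x(w)=\frac12+\frac{D_1^2}4\sin^2(w/D_1)$$

takes values in $[1/2,d^\nu/2]$ and is at most $1/2+\min(w^2,K^2)/4$. Let $w_0$ be the first positive solution of $x(w)=1$. Then $w_0\le2$ and $1/2\le x'(w_0)\le1$, while $|x''|$ and $|x'''|$ are at most $1/2$.

Uniformly in $h\in\mathbb R$ and $D_1\ge2$,

$$f_r(x(w_0+h))=\Pi(h)+\beta h_+^r+O(|h|^{r+1}), \tag{8}$$

where $\Pi$ is a polynomial of degree at most $r$ with bounded coefficients, and $|\beta|=(\gamma_2-\gamma_1)x'(w_0)^r/r!\ge c$. Indeed, for $|h|\le1/2$, the difference $x(w_0+h)-1$ has the sign of $h$, and (8) is Taylor's formula on each side of $0$. For $|h|>1/2$, it follows from $f_r(x(w_0+h))\le C(1+h^2)$.

Fix a real Schwartz function $\chi_0$ with $\chi_0(0)=1$ whose Fourier transform vanishes on $[-2,2]$, and let $\chi=\chi_0^{(r+1)}$. Then $\chi$ integrates to zero against polynomials and against $e^{i\xi t}$ for $|\xi|\le1$. Integration by parts gives $|\int\chi(t)t_+^r\,dt|=r!$.

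The positive and negative parts $\chi_\pm$ have equal integrals. Normalize them to probability densities, and let $\pi_\pm$ be their images under $t\mapsto x(w_0+t/\Omega)$. For $j\le K$, the $j$th power of this map is a trigonometric sum with frequencies at most $2j/(D_1\Omega)=j/K\le1$. Hence the moments agree.

The bounds on $f_r$ and $\int f_r^2d\pi_\pm$ follow from the bound on $x(w)$ and the rapid decay of $\chi$. By (8),

$$\Big|\int f_r\,d(\pi_+-\pi_-)\Big|\ge c\,\Omega^{-r}-C\,\Omega^{-r-1},$$

with $c,C$ independent of $\Omega_0$. This is at least $c\,\Omega^{-r}/2$ for a large enough $\Omega_0$. Finally, $1/\Omega=\min(d^{\nu/2}/K,1/\Omega_0)/2$ is at least a constant multiple of $\delta(k)$. ∎

### A.2 Proofs of main results

We repeatedly use that $\delta(k)\ge1/k$ for $k\ge 1$, and that changing $k$ by a bounded factor changes $\delta(k)$ by a bounded factor.

**Proof of Theorem 1.** Note that $\delta(k)$ and $\min(1,D/k)$ are within a factor $2$ of each other. If $J=0$, then $D/k>c_0$ and the zero estimator satisfies both bounds.

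Assume now that $J\ge1$. For $c_0$ small, $(2N-1)b\le CJD\le k$ and $J+1\le n'$, so (3) is well defined. We shall bound the relative bias by $CJ^{-r}$, which suffices because $J\ge\max(1,c_0k/(2D))$.

Write the observations as $q(\omega_i)$ with independent uniform $\omega_i$. Let $\omega$ be the $(k+1)$th smallest uniform variable of the first subsample, so that $u=q(\omega)$.

*Moment bound.* Let $X_{\max}$ be the largest observation, and put $M=M(u)$. By Lemma 3(i), the integrand in (3) vanishes for $y\ge TX_{\max}$, and $|\widehat A(y)|\le e^{CJD}$. For $y\ge u$,

$$|\widehat P(y)|\le4^J(1+2dM/k)^{J+1}\le4^J(2d)^{J+1}e^{2JM/k}.$$

Since $T\le d\le e^{CD}$, we obtain

$$|\widehat R_r(k)|\le e^{CJD}\,X_{\max}\,e^{2JM/k}. \tag{9}$$

Fix $s'\in(s,\alpha)$ and define $s''$ by $1/s=1/s'+1/s''$. By (1) and $p\le1/n$,

$$\mathbb EX_{\max}^{s'}\le q(1/n)^{s'}+n\int_0^{1/n}q(v)^{s'}dv\le Cq(p)^{s'}.$$

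Given $\omega$, the variable $M$ is binomial with success probability $\bar F(u)\le\omega$. Since $\mathbb E\omega^j=\prod_{i=1}^j(k+i)/(n'+i)$, we have $\mathbb E\binom Mj\le\binom{k+j}j$. Hence

$$\mathbb E(3/2)^M\le\sum_{j\ge0}\binom{k+j}j2^{-j}=2^{k+1}.$$

If $2s''c_0\le\log(3/2)$, Jensen's inequality gives $\|e^{2JM/k}\|_{s''}\le e^{CJ}$. Hölder's inequality in (9) now yields

$$\|\widehat R_r(k)\|_s\le e^{CJD}q(p)\le e^{Cc_0k}R_r(F), \tag{10}$$

where $C$ does not depend on $c_0$. This proves the moment bound for $c_0$ small.

*Localization of the threshold.* Let $W=2n'\omega/k=\omega/(pd)$ and $\mathcal E=\{1\le W\le4\}$. The binomial Chernoff bounds give $\mathbb P(\mathcal E^c)\le2e^{-k/6}$. By (10) and Hölder's inequality, for $c_0$ small,

$$\mathbb E\big[|\widehat R_r(k)-R_r(F)|\mathbf 1_{\mathcal E^c}\big]\le Ce^{-ck}R_r(F)\le CJ^{-r}R_r(F). \tag{11}$$

*Conditional bias.* Condition on a value of $\omega$ for which $\mathcal E$ holds. Then $\omega\le1/t_0$. The relative excesses are the order statistics of $k$ i.i.d. variables with law in $\mathcal S$ and survival function $S(v)=\bar F(uv)/\omega$, $v\ge1$. Moreover, $uT\le q(\omega/d)\le q(p)$, so the integrand in (2) equals $1$ on $[0,uT)$.

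Fix $y\ge uT$ and write $Z=\bar F(y)/p$. Lemma 3 applies at $y/u$ with $\zeta=Z/W\in[Z/4,Z]$. Because $\operatorname{Maj}$ is multilinear and the blocks are disjoint, the conditional mean of $\widehat A(y)$ is $A=A_N(\Psi)$, where

$$A_N(x)=\sum_{j=N}^{2N-1}\binom{2N-1}jx^j(1-x)^{2N-1-j}.$$

This polynomial maps $[0,1]$ into itself and satisfies $1-A_N(x)=A_N(1-x)$. On $[-1/5,6/5]$, it obeys $|A_N(x)|\le4^{N-1}(6/5)^{N-1}|x|^N\le(5|x|)^N$. Since $N=2J+4$ and $500^2=\Lambda/16$, Lemma 3(ii) gives

$$|A|\le2,\qquad|1-A|\le(Z/4)^{J+2},\qquad|A|\le\big(\Lambda/(16Z)\big)^{J+2}. \tag{12}$$

The two subsamples are independent, so by (2) the conditional bias equals

$$\int_{uT}^\infty\big\{A\,(P(Z)-h_r(Z))+(1-A)(1-h_r(Z))\big\}\,dy.$$

The second term vanishes for $Z>1$. For $Z>\Lambda$, Lemma 4 gives $|P(Z)-h_r(Z)|\le2Z(4Z/\Lambda)^J$. By (12), the integrand is therefore bounded in modulus by $\Phi(Z)$, where $\Phi(0)=0$ and

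$$\Phi(z)=2z\,|Q(z)-h_r(z)/z|\,\mathbf 1\{z\le\Lambda\}+C4^{-J}\min(z,1/z).$$

By (1), $q$ is locally Lipschitz on $(0,1/t_0]$, with $|q'(v)|\le\gamma_2q(v)/v$ almost everywhere. We also have $\bar F(q(v))=v$ wherever $q'(v)\ne0$, and $q(pz)\le q(p)\max(1,z^{-\gamma_2})$. The substitution $y=q(pz)$ and Lemma 4 give

$$\int_{uT}^\infty\Phi(\bar F(y)/p)\,dy\le q(p)\int_0^\infty\Phi(z)\max(1,z^{-\gamma_2})\frac{dz}z\le CJ^{-r}R_r(F).$$

Together with (11), this proves the bias bound. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with the integer $\lfloor\min(n/(8t_0),L)\rfloor$.

For the lower bound, use Lemmas 5 and 6 with $c_1=\max(e^2,2s/(s-1))$. Let $M$ now count the observations in $[\ell^{-\gamma_2},\infty)$. Under every $F_x$, it is binomial with mean $k$, so

$$\mathbb P(M>K)\le(ek/K)^K\le e^{-K},\qquad\text{and}\qquad\mathbb P(M>K)=0\ \text{ if }k=n. \tag{13}$$

By Lemma 5, the restriction of $F_x^{\otimes n}$ to $\{M\le K\}$ is a polynomial in $x$ of degree at most $K$, with signed measures as coefficients.

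Let $\widetilde R$ satisfy the moment constraint and have worst-case relative bias $\varepsilon$. Then $\mathbb E_x[\widetilde R\mathbf 1\{M\le K\}]$ is a polynomial of degree at most $K$, so it has the same integral under $\pi_+$ and $\pi_-$. The remaining part of $\mathbb E_x\widetilde R$ vanishes if $k=n$. If $k=L<n$, Hölder's inequality and (13) give

$$\big|\mathbb E_x[\widetilde R\mathbf 1\{M>K\}]\big|\le e^{k-K(1-1/s)}\tau f_r(x)\le e^{-k}\tau f_r(x).$$

It follows that

$$c\,\delta(k)^r\le\Big|\int f_r\,d(\pi_+-\pi_-)\Big|\le(\varepsilon+e^{-k})\int f_r\,d(\pi_++\pi_-)\le C(\varepsilon+e^{-k}).$$

Since $\delta(k)^r\ge k^{-2}$, the term $e^{-k}$ can be absorbed when $k_0$ is large. ∎

**Proof of Theorem 3.** For the upper bound, we may decrease $s$ so that $s\le2$. Apply (3) to each sample with the integer

$$k'=\Big\lfloor\min\Big(\frac n{8t_0},\ \frac{s-1}{4s}\log m\Big)\Big\rfloor,$$

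and let $\widehat\Theta$ be the sum of the results. By Theorem 1, its relative bias is at most $C\delta(k)^r$.

The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum_iY_i|^s\le2\sum_i\mathbb E|Y_i|^s$ for independent centered variables and $1\le s\le2$. On $\mathcal P_m$, we have $\sum_iR_r(F_i)^s\le m^{-(s-1)/2}\Theta_r^s$. Therefore

$$\frac{\|\widehat\Theta-\mathbb E\widehat\Theta\|_s}{\Theta_r}\le4e^{k'}m^{-(s-1)/(2s)}\le4m^{-(s-1)/(4s)}\le\frac C{(\log m)^2}\le C\delta(k)^r.$$

For the lower bound, use Lemmas 5 and 6 with $c_1=e^2$. Draw $x_1,\dots,x_m$ independently, either all from $\pi_+$ or all from $\pi_-$, and let sample $i$ have distribution $F_{x_i}$. Each term is at most a fraction $CK^2/m$ of the total. All these configurations thus belong to $\mathcal P_m$ when $k_0$ is large.

For one sample, the two marginal laws agree on $\{M\le K\}$. By (13), the total variation distance between the two laws of all the data is at most $m\,\mathbb P(M>K)\le1/m$.

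Let $\mu_\pm=\int f_r\,d\pi_\pm\le C$ and $g=|\mu_+-\mu_-|\ge c\,\delta(k)^r\ge c(\log m)^{-2}$. Under either prior, Chebyshev's inequality gives

$$\mathbb P_\pm\big(|\Theta_r/(m\tau)-\mu_\pm|>g/4\big)\le C(\log m)^4/m\le1/8.$$

Given an estimator $\widetilde\Theta$, decide between the priors by choosing the $\mu_\pm$ nearest to $\widetilde\Theta/(m\tau)$. Under one of them, this test errs with probability at least $(1-1/m)/2\ge3/8$. Under that prior, with probability at least $1/4$, we have both $|\widetilde\Theta-\Theta_r|\ge m\tau g/4$ and $\Theta_r\le Cm\tau$.

Hence some fixed configuration in $\mathcal P_m$ has relative error at least $c\,\delta(k)^r$ with probability at least $1/4$. The bound on the expected error follows. ∎

**Proofs of Corollaries 1 and 2.** We have $\delta(k)\to0$ if and only if $np\,k^\kappa\to\infty$. Corollary 1(i) is Theorem 2 with $L=\infty$, since $1+\kappa=2\gamma_2/(\gamma_2-\gamma_1)$. Part (ii) is Theorem 2 with $L=L_n$. For indices with $L_n<k_0$, monotonicity in $L$ gives $\mathcal B_r(n,p,L_n)\ge c\,k_0^{-r}$, so the bias cannot vanish along them. Corollary 2 follows from the upper bound in Theorem 3, Markov's inequality, and the lower bound in probability. ∎
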